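# Tight Zeroth-order Complexity of Finite-sum Bilevel Optimization: The Inner Dimension Is a Lower-order Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex–strongly-convex bilevel problems in which each level is an average of $n$ functions and only function values are available. The VRZSBO method finds an $\epsilon$-stationary point with $\mathcal O((d_1+d_2)\sqrt n\,\epsilon^{-2})$ queries, where $d_1$ and $d_2$ are the outer and inner dimensions. Its authors asked whether the dependence on $d_2$ is necessary. We show that the optimal query complexity is

$$\Theta\Big(d_1\sqrt n\,\epsilon^{-2}+d_2\min\big\{\sqrt n\,\epsilon^{-2},\ \sqrt{d_1}\,n^{3/4}\epsilon^{-3/2}\big\}\Big)$$

for fixed regularity constants, whenever $d_1$ is at least polylogarithmic and $n\le\epsilon^{-4}/\log^2(1/\epsilon)$. Thus $d_2$ disappears from the leading term at high accuracy. Our algorithm needs no additional smoothness, and it also lowers the condition-number factor of the leading term from $\kappa^4$ to $\kappa^3$. The lower bound holds for all randomized algorithms with exact function values.

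## 1 Introduction

Bilevel optimization selects an outer variable according to the solution of an inner problem, as in hyperparameter tuning and meta-learning. We consider

$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),$$

where $f=\frac1n\sum_{i=1}^nf_i$, $g=\frac1n\sum_{i=1}^ng_i$, and $g$ is strongly convex in $y$. The hypergradient is (Ghadimi and Wang, 2018)

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{1}$$

with derivatives evaluated at $(x,y^*(x))$. A zeroth-order method must find a point with $\|\nabla\Phi(x)\|\le\epsilon$ from values of the $f_i$ and $g_i$.

Our starting point is Theorem 1 of the paper introducing VRZSBO, cited as [VRZSBO]. It gives the finite-sum bound $\mathcal O((d_1+d_2)\sqrt n\,\kappa^4\epsilon^{-2})$. Section 4.2 of that paper asks whether the exponent of $d_2$ can be brought below one. The question matters when a few hyperparameters control a large model, so that $d_2\gg d_1$.

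We answer it with matching upper and lower bounds. The VRZSBO rate is optimal when $d_1\sqrt n\,\epsilon\gtrsim1$. Below this threshold, the cost attached to $d_2$ falls by the factor $(d_1\sqrt n\,\epsilon)^{1/2}$, and no further.

### 1.1 Key problem: tracking the inner variables

Formula (1) requires estimates of $y^*(x)$ and $z^*(x)$. Both move at every outer step, and a coordinate-wise update of either costs order $d_2$ queries per sample.

We make these updates infrequent by storing an approximate Jacobian $Y\approx\nabla y^*$. It predicts the motion of $y^*$ without queries. It also gives a hypergradient formula that is insensitive to errors in $z$. These effects hold only for the average $g$, so we add a control variate that extends them to every component $g_i$.

### 1.2 Related work

Aghasi and Ghadimi (2024) gave the first fully zeroth-order bilevel method. Aghasi et al. (2025) obtained stochastic bounds linear in $d_1+d_2$, and Rando and Vaiter (2026) studied single-loop methods. For finite sums, SICBO (Zhou and Niu, 2026) uses $\tilde{\mathcal O}(n+\sqrt n\,\kappa^{7/2}\epsilon^{-2})$ gradients. Simulating these gradients by coordinate differences multiplies the cost by $d_1+d_2$.

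Our algorithm draws on several known ideas:

- Joint updates of $(x,y,z)$ come from Dagréou et al. (2022), and their finite-difference implementation follows [VRZSBO].
- The recursive estimator is SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018).
- Lazy refreshing of second-order information appears in Doikov et al. (2023), and Hessian-based control variates appear in Gower et al. (2018).
- Ye et al. (2024) studied inner reparameterizations. El Khoury et al. (2026) constructed a statistical hypergradient estimator whose bias is a product of two errors.

The closest lower bound is due to Xia and Yuan (2026). They prove that single-level problems need $\Omega(d\epsilon^{-2})$ exact values when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. As they do, we separate a hidden chain from gated estimation tasks and reduce values to linear measurements. Peng et al. (2026) prove the $\Omega(n+\sqrt n\,\epsilon^{-2})$ gradient bound for individually smooth components. Ou et al. (2026), using nested hidden paths, and Zhou et al. (2026) show that the exponent two for gradient queries persists in fixed dimension. None of these results determines the cost of the inner dimension.

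Our contributions are as follows.

- We give an algorithm whose $\epsilon^{-2}$ term at high accuracy is $d_1\sqrt n\,\kappa^3\epsilon^{-2}$ (Theorem 1). Only the average $g$ must be strongly convex.
- We prove a lower bound that matches jointly in $d_1,d_2,n,\epsilon$, with no logarithmic gap (Theorem 2 and Corollary 1).
- We deduce that no such saving is possible in the expectation setting, even for polylogarithmic $d_1$ (Corollary 2).

Table 1: Finite-sum query bounds, with $d=d_1+d_2$ and $\bar d_1=d_1+\log(2\kappa/\epsilon)$. The initial gap and start-up costs are omitted.

| Method | Function queries |
|---|---|
| VRZSBO | $\mathcal O(d\sqrt n\,\kappa^4\epsilon^{-2})$ |
| SICBO, charged $d$ values per gradient | $\tilde{\mathcal O}(d\sqrt n\,\kappa^{7/2}\epsilon^{-2})$ |
| **Algorithm 1** | $\mathcal O\big(d_1\sqrt n\,\kappa^3\epsilon^{-2}+d\min\{\sqrt n\,\kappa^4\epsilon^{-2},\ \bar d_1^{1/2}n^{3/4}\kappa^{7/2}\epsilon^{-3/2}\}\big)$ |
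| **Lower bound** | $\Omega\big(d_1\sqrt n\,\epsilon^{-2}+d_2\min\{\sqrt n\,\epsilon^{-2},\ d_1^{1/2}n^{3/4}\epsilon^{-3/2}\}\big)$ |

## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms, and $\mathbb B(p,r)$ is the closed ball of radius $r$ about $p$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants. We write $c=(x,y)$ and

$$G_i(c)=[\nabla^2_{yx}g_i(c),\ \nabla^2_{yy}g_i(c)]\in\mathbb R^{d_2\times d},\qquad \hat z(c)=[\nabla^2_{yy}g(c)]^{-1}\nabla_yf(c).$$

Dropping the index $i$ means averaging over it. For a random sequence $a_0,\dots,a_{N-1}$, let $\operatorname{rms}(a_k)=(\frac1N\sum_k\mathbb E\|a_k\|^2)^{1/2}$. One **query** returns the exact value of one $f_i$ or $g_i$ at one point.

**Assumption 1.** For known $\kappa\ge1$, $\Delta>0$ and $D\ge0$:

1. $g(x,\cdot)$ is $1/\kappa$-strongly convex for every $x$.
2. Every $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ is $1$-Lipschitz in $c$.
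3. $\|\nabla_yf\|\le1$ everywhere.
4. $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le D$.

**Remark 1.** The assumptions of [VRZSBO] take this form after dividing $f$ and $g$ by the largest regularity constant. That paper also imposes items 1 and 3 on each component. Our upper bound does not need this, while our hard instances do satisfy it.

## 3 The Proposed Algorithm

### 3.1 General framework

The algorithm runs in epochs, with a coupling level $\theta\in(0,1]$, a radius $R$ and a tolerance $\delta\le R$. An epoch starts at $\bar x$ and keeps $x\in\mathbb B(\bar x,R)$. It first computes an *anchor*: a point $\bar c=(\bar x,\bar y)$, a vector $\bar z\in\mathbb B(0,\kappa)$ and a matrix $Y\in\mathbb R^{d_2\times d_1}$ such that

$$\|\bar y-y^*(\bar x)\|\le\delta,\qquad\|\bar z-\hat z(\bar c)\|\le\delta,\qquad\|G(\bar c)E\|\le\theta,\qquad E:=\begin{pmatrix}I\\Y\end{pmatrix}.\tag{2}$$

There are two regimes.

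- If $\theta<1$, we require $R\le\theta/\kappa^2$ and set $K=\mathbb B(\bar y,4\kappa R)$ and $C_i=(G_i(\bar c)-G(\bar c))E$.
- If $\theta=1$, we set $Y=0$, $K=\mathbb R^{d_2}$ and $C_i=0$, and $R$ is unrestricted.

In both regimes the $C_i$ average to zero. We replace $y$ by a new variable $w\in K$ through

$$c=c(x,w)=(x,\ w+Y(x-\bar x)),\qquad w^*(x)=y^*(x)-Y(x-\bar x).$$

With $M_i(x,w)=G_i(c)E-C_i$, the search directions are

$$\begin{aligned}h_i^w&=\nabla_yg_i(c)-C_i(x-\bar x),\\ h_i^z&=\nabla^2_{yy}g_i(c)z-\nabla_yf_i(c),\\ h_i^x&=E^\top\nabla f_i(c)-M_i(x,w)^\top z.\end{aligned}\tag{3}$$

The matrix $M_i$ is the Jacobian of $h_i^w$ in $x$, and it also measures the dependence of $h_i^x$ on $z$. The next lemma shows that it is small.

**Lemma 1** (Weak coupling). *For $x\in\mathbb B(\bar x,R)$, $w\in K$ and $z\in\mathbb B(0,\kappa)$, we have $\|E\|\le3\kappa$, $\|M_i(x,w)\|\le22\theta$ and $w^*(x)\in K$. On this region $w^*$ is $22\kappa\theta$-Lipschitz, $h^x(x,w^*(x),z^*(x))=\nabla\Phi(x)$, and*

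$$\|h_i^x(x,w,z)-h_i^x(x',w',z')\|\le18\kappa^3\|x-x'\|+6\kappa^2\|w-w'\|+22\theta\|z-z'\|.\tag{4}$$

Lemmas 1–4 are proved in Appendix A.

### 3.2 Estimating the directions from function values

Each coordinate in (3) involves only a constant number of directional derivatives.

**Lemma 2** (Cost of a direction). *After $\mathcal O(nd_1d_2)$ queries per epoch, or none if $\theta=1$, one can compute $h_i^x$ to any prescribed accuracy with $\mathcal O(d_1)$ queries, and $h_i^w,h_i^z$ with $\mathcal O(d_2)$ queries.*

**Definition 1** (Recursive estimator). Let $q=\lceil\sqrt n\rceil$. At call $k=0,1,\dots$, the vectors $h_{k,1},\dots,h_{k,n}$ are determined by the past. Let $\hat h_{k,i}$ approximate $h_{k,i}$ within $\delta/(2q)$. The estimate of their average $h_k$ is

$$v_k=\begin{cases}\frac1n\sum_{i=1}^n\hat h_{k,i},&q\mid k,\\[2pt] v_{k-1}+\frac1q\sum_{i\in I_k}(\hat h_{k,i}-\hat h_{k-1,i}),&\text{otherwise},\end{cases}$$

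where $I_k$ consists of $q$ fresh independent uniform indices.

**Lemma 3** (Estimation error). *The first $N$ calls evaluate $\mathcal O(n+\sqrt nN)$ vectors, and*

$$\sum_{k=0}^{N-1}\mathbb E\|v_k-h_k\|^2\le2\sum_{k=1}^{N-1}\mathbb E\max_i\|h_{k,i}-h_{k-1,i}\|^2+2N\delta^2.$$

### 3.3 Algorithm design

Let $0<\epsilon\le\min\{1,\Delta\}$, and let $\alpha\in(0,1]$ be a small absolute constant. With $\bar d_1=d_1+\log(2\kappa/\epsilon)$, set

$$\theta=\min\Big\{1,\Big(\frac{\sqrt n\,\bar d_1\epsilon}{\kappa}\Big)^{1/2}\Big\},\quad r=\frac{\alpha\epsilon}{\kappa^4\theta},\quad\delta=\theta r,\quad m=\Big\lceil\frac1{\kappa\theta}\Big\rceil,\quad\eta=\frac rm.\tag{5}$$

Put $R=Sr$, where $S=\lfloor\theta/(\kappa^2r)\rfloor$ if $\theta<1$ and $S=\lceil4\Delta/(\epsilon r)\rceil$ if $\theta=1$. Since $\theta^2\ge\epsilon/\kappa$, we have $S\ge1$. For $\theta<1$ this gives $\theta/(2\kappa^2)\le R\le\theta/\kappa^2$.

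The outer variable moves in steps of length $\eta$. The inner variables are updated once per path length $r$, and the Jacobian once per path length $R$.

---

**Algorithm 1** Zeroth-order bilevel method with a lazy Jacobian

Set $\bar x=0$. Run $\lceil4\Delta/(\epsilon R)\rceil$ epochs, each as follows.

1. Compute an anchor (2). Set $(x_0,w_0,z_0)=(\bar x,\bar y,\bar z)$ and start three new recursive estimators.
2. For $s=0,\dots,S-1$:
   - Obtain estimates $v_s^w,v_s^z$ of $h^w,h^z$ at $(x_{sm},w_s,z_s)$.
   - Set $w_{s+1}=\operatorname{Proj}_K(w_s-v_s^w/4)$ and $z_{s+1}=\operatorname{Proj}_{\mathbb B(0,\kappa)}(z_s-v_s^z/4)$.
   - For $t=sm,\dots,sm+m-1$, obtain an estimate $v_t^x$ of $h^x(x_t,w_s,z_s)$ and set $x_{t+1}=x_t-\eta v_t^x/\|v_t^x\|$, with $0/0=0$.
3. Set $\bar x=x_{Sm}$.

Among all $T$ outer iterates of all epochs, keep the $\lceil T/2\rceil$ with smallest $\|v_t^x\|$. Output one of them, $\hat x$, uniformly at random.

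---

### 3.4 Convergence analysis

**Inner iteration analysis.** Warm starts keep the anchors affordable. Write $\Xi=\log(2\kappa(1+D)/\epsilon)$.

**Lemma 4** (Cost of an anchor). *If $\theta=1$, there is one anchor, and it costs $\mathcal O(\kappa nd_2\Xi)$ queries. If $\theta<1$, the first anchor costs $\mathcal O(\kappa nd_2(\Xi+d_1\log(2/\theta)))$ queries and each later one costs $\mathcal O(\kappa nd_2\bar d_1)$.*

For an outer step $t$ within an epoch, let $s=\lfloor t/m\rfloor$ and define

$$\mathcal E_t=\kappa^2\|w_s-w^*(x_t)\|+\theta\|z_s-z^*(x_t)\|.$$

**Lemma 5** (Inner error). *In every epoch, $\operatorname{rms}(\mathcal E_t)\lesssim\kappa^4\theta r$.*

**Outer iteration analysis.** The inner error controls both the bias and the variance of $v_t^x$.

**Lemma 6** (Hypergradient error). *In every epoch, $\operatorname{rms}(v_t^x-\nabla\Phi(x_t))\lesssim\kappa^3\eta+\kappa^4\theta r$.*

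The constants in Lemmas 5 and 6 do not depend on $\alpha$. Combining these bounds with descent gives the main result.

**Theorem 1** (Finite-sum case). *Under Assumption 1, let $0<\epsilon\le\min\{1,\Delta\}$. Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. Its number of queries on every run is*

$$\mathcal O\left(\frac{\kappa^3d_1\sqrt n\,\Delta}{\epsilon^2}+d\,\Delta\min\left\{\frac{\kappa^4\sqrt n}{\epsilon^2},\ \frac{\kappa^{7/2}\bar d_1^{1/2}n^{3/4}}{\epsilon^{3/2}}\right\}+\kappa nd\,\Xi\right).$$

Lemmas 5 and 6 and Theorem 1 are proved in Appendix B.

## 4 Discussion

### 4.1 Improved dimension dependence compared to VRZSBO

Apart from its start-up term, the bound in Theorem 1 never exceeds the order of the VRZSBO bound. For fixed $\kappa$ and $\bar d_1\sqrt n\,\epsilon\le1$, it is smaller by the factor

$$\min\big\{d/d_1,\ (\bar d_1\sqrt n\,\epsilon)^{-1/2}\big\}.$$

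As $\epsilon\to0$ with the other parameters fixed, the cost is $\mathcal O(\kappa^3d_1\sqrt n\,\Delta\epsilon^{-2})$. This improves on VRZSBO by $\kappa d/d_1$, and on coordinate-difference SICBO by $\sqrt\kappa\,d/d_1$.

These comparisons concern queries. Algorithm 1 also stores and multiplies $d_2\times d_1$ matrices. Like VRZSBO, it needs values accurate enough for small finite-difference steps.

### 4.2 Optimality in $\epsilon$, $n$, $d_1$ and $d_2$

**Theorem 2** (Lower bound). *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\kappa\ge2$ and*

$$\epsilon\le c_0\min\{1,\Delta\},\qquad\sqrt n\le c_0\Delta\epsilon^{-2},\qquad d_1\ge C_0\log^2(nd\Delta\epsilon^{-2}).\tag{6}$$

*If a randomized algorithm makes at most $Q$ queries and returns an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumption 1, then*

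$$Q\gtrsim\frac{d_1\sqrt n\,\Delta}{\epsilon^2}+d_2\Delta\min\left\{\frac{\sqrt n}{\epsilon^2},\ \frac{\sqrt{d_1}\,n^{3/4}}{\epsilon^{3/2}}\right\}.$$

The proof is in Appendix C.

**Corollary 1** (Tight complexity). *Fix $\kappa\ge2$, $\Delta$ and $D$. Under (6) and $n\le\epsilon^{-4}/\log^2(1/\epsilon)$, the optimal query complexity is*

$$\Theta\big(d_1\sqrt n\,\epsilon^{-2}+d_2\min\{\sqrt n\,\epsilon^{-2},\ \sqrt{d_1}\,n^{3/4}\epsilon^{-3/2}\}\big),$$

*with constants depending only on $\kappa,\Delta,D$.*

*Proof.* Apply Theorem 1 at accuracy $\epsilon/2$ and use Markov's inequality. Here $\bar d_1=\mathcal O(d_1)$, and $n\log(1/\epsilon)$ is at most a constant times each entry of the minimum. Theorem 2 gives the reverse bound. ∎

**Corollary 2** (Expectation case). *Consider expectations of sample functions satisfying items 1–3 of Assumption 1, with item 4 for the population problem. Let the gradient and Hessian variances be bounded by a sufficiently large absolute constant. If (6) holds with $n=\lceil\epsilon^{-2}\rceil$, then $\Omega((d_1+d_2)\Delta\epsilon^{-3})$ queries are necessary.*

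This matches Theorem 2 of [VRZSBO] in $d_1,d_2,\epsilon$. The proof is in Appendix C.5.

## 5 Conclusion

We determined the zeroth-order complexity of finite-sum bilevel optimization jointly in the two dimensions, the number of components and the accuracy. At high accuracy the inner dimension multiplies only $\epsilon^{-3/2}$, whereas in the expectation setting it stays in the leading term. The optimal powers of $\kappa$ remain open, as does the complexity when $d_1$ is below the threshold in (6).

## A Estimators and Error Bounds

### A.1 Basic properties

Implicit differentiation gives $\nabla y^*=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$, so $y^*$ is $\kappa$-Lipschitz. We have $\|\hat z\|\le\kappa$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that $\hat z$ is Lipschitz with constant $\kappa+\kappa^2\le2\kappa^2$. Hence $z^*$ is $4\kappa^3$-Lipschitz. By (1), $\nabla\Phi$ is Lipschitz with constant $2\kappa(1+\kappa)+4\kappa^3\le8\kappa^3$.

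### A.2 Proof of Lemma 1

The first three claims are immediate for $\theta=1$. For $\theta<1$, the identity $G(\bar c)E=\nabla^2_{yx}g(\bar c)+\nabla^2_{yy}g(\bar c)Y$ gives $\|Y\|\le\kappa(1+\theta)\le2\kappa$. Thus $\|E\|\le3\kappa$ and $\|c(x,w)-\bar c\|\le7\kappa R$. It follows that

$$\|M_i\|=\|(G_i(c)-G_i(\bar c))E+G(\bar c)E\|\le21\kappa^2R+\theta\le22\theta.$$

Also $\|w^*(x)-\bar y\|\le\delta+\kappa R+2\kappa R\le4\kappa R$.

In both regimes, $\nabla w^*(x)=-[\nabla^2_{yy}g]^{-1}M(x,w^*(x))$, which has norm at most $22\kappa\theta$.

Next, $h^x=E^\top(\nabla f-G^\top z)$. At $(x,w^*(x),z^*(x))$, the $y$-block of $\nabla f-G^\top z$ is zero and its $x$-block is $\nabla\Phi(x)$. This proves the stated identity.

Finally, the left side of (4) is at most $3\kappa(1+\kappa)\|c-c'\|+22\theta\|z-z'\|$, and $\|c-c'\|\le3\kappa\|x-x'\|+\|w-w'\|$. ∎

### A.3 Proof of Lemma 2

For unit vectors $e,e'$, a step $v>0$ and $\varphi\in\{f_i,g_i\}$, Assumption 1 gives

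$$\Big|\frac{\varphi(c+ve)-\varphi(c)}v-\langle\nabla\varphi(c),e\rangle\Big|\le\frac v2,$$

$$\Big|\frac{g_i(c+ve+ve')-g_i(c+ve)-g_i(c+ve')+g_i(c)}{v^2}-\nabla^2g_i(c)[e,e']\Big|\le v.$$

The second bound holds because the quotient is the average of $\nabla^2g_i(c+sve+tve')[e,e']$ over $(s,t)\in[0,1]^2$. After normalizing, any such derivative along known directions costs at most four queries, at any prescribed accuracy.

If $\theta<1$, compute and store $G(\bar c)E$ entrywise to sufficient accuracy. This costs $\mathcal O(nd_1d_2)$ queries. The $j$-th coordinate of $h_i^x$ is then

$$\langle\nabla f_i(c),Ee_j\rangle-\nabla^2g_i(c)[(0,z),Ee_j]+\nabla^2g_i(\bar c)[(0,z),Ee_j]-z^\top G(\bar c)Ee_j.$$

The $j$-th coordinate of $C_i(x-\bar x)$ is $\nabla^2g_i(\bar c)[(0,e_j),E(x-\bar x)]$ minus a term computed from the stored matrix. The remaining coordinates in (3) are directional derivatives of the same kinds. If $\theta=1$, the terms at $\bar c$ are absent. ∎

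### A.4 Proof of Lemma 3

There are at most $n\lceil N/q\rceil+2qN$ evaluations. Define $v_k^\circ$ by the same recursion and samples, with $h$ in place of $\hat h$. Then $\|v_k-v_k^\circ\|\le\delta$.

Between restarts, $v_k^\circ-h_k$ is a martingale starting at zero. Its $k$-th increment has second moment at most $q^{-1}\mathbb E\max_i\|h_{k,i}-h_{k-1,i}\|^2$, and it contributes to at most $q$ calls. Sum these bounds and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

### A.5 Proof of Lemma 4

A unit-step projected gradient iteration on a $1$-smooth, $1/\kappa$-strongly convex function contracts the distance to the minimizer by $1-1/\kappa$. Gradient errors of size $\delta/(2\kappa)$ contribute at most $\delta/2$ in total.

To obtain $\bar y$, apply this iteration to $g(\bar x,\cdot)$. Start at zero in the first epoch and at the previous $\bar y$ afterwards. The initial distances are at most $D$ and $\kappa R+\delta\le2$, respectively. To obtain $\bar z$, apply it to $\frac12z^\top\nabla^2_{yy}g(\bar c)z-z^\top\nabla_yf(\bar c)$ on $\mathbb B(0,\kappa)$, starting at zero. Each iteration costs $\mathcal O(nd_2)$ queries. Since $\delta=\alpha\epsilon/\kappa^4$, we need $\mathcal O(\kappa\Xi)$ iterations in the first epoch and $\mathcal O(\kappa\log(2\kappa/\epsilon))$ in later ones.

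If $\theta<1$, compute $Y$ by the iteration $Y\leftarrow Y-G(\bar c)E$, evaluated within $\theta/(2\kappa)$. Each step costs $\mathcal O(nd_1d_2)$ queries and multiplies the residual $G(\bar c)E$ by $I-\nabla^2_{yy}g(\bar c)$. Evaluation errors contribute at most $\theta/2$ in total.

In the first epoch, $Y=0$ has residual at most one, so $\mathcal O(\kappa\log(2/\theta))$ steps suffice. Consecutive points $\bar c$ are within $R+\kappa R+2\delta\le4\kappa R$ of each other. The previous $Y$ therefore has residual at most $\theta+12\kappa^2R\le13\theta$, and $\mathcal O(\kappa)$ steps suffice. ∎

## B Convergence Analysis

### B.1 Tracking a moving minimizer

**Lemma B.1.** *Let $\mathcal K$ be closed and convex. For $s=0,\dots,S-1$, let $\phi_s=\frac1n\sum_i\phi_{s,i}$ be determined before call $s$. Assume that each $\phi_{s,i}$ is $1$-smooth and that $\phi_s$ is $1/\kappa$-strongly convex, with unconstrained minimizer $p_s^*\in\mathcal K$. Assume also that*

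$$\|\nabla\phi_{s+1,i}-\nabla\phi_{s,i}\|\le\beta_s\quad\text{on }\mathcal K\text{ for all }i,$$

*where $\beta_s$ may be random, $\phi_{S,i}:=\phi_{S-1,i}$ and $\beta_{S-1}:=0$. Let $p_{s+1}=\operatorname{Proj}_{\mathcal K}(p_s-v_s/4)$, where $v_s$ is the recursive estimate of $\nabla\phi_s(p_s)$. If $p_0\in\mathcal K$ and $\|p_0-p_0^*\|\le\delta$, then*

$$\kappa^{-1}\operatorname{rms}(p_s-p_s^*)+\operatorname{rms}(p_{s+1}-p_s)\lesssim\delta+\kappa\operatorname{rms}(\beta_s).$$

*Proof.* Write $\Gamma_s=\phi_s(p_s)-\phi_s(p_s^*)$, $e_s=v_s-\nabla\phi_s(p_s)$ and $a_s=p_{s+1}-p_s$. For $u\in\mathcal K$, optimality of the projection gives

$$\langle v_s,p_{s+1}-u\rangle\le2\|u-p_s\|^2-2\|u-p_{s+1}\|^2-2\|a_s\|^2.$$

Smoothness and convexity give $\phi_s(p_{s+1})\le\phi_s(u)+\langle\nabla\phi_s(p_s),p_{s+1}-u\rangle+\frac12\|a_s\|^2$. Combining these with Young's inequality yields

$$\phi_s(p_{s+1})\le\phi_s(u)+2\|u-p_s\|^2-\tfrac32\|a_s\|^2+\tfrac18\|e_s\|^2.$$

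Take $u=p_s+(p_s^*-p_s)/(8\kappa)$ and use $\|p_s-p_s^*\|^2\le2\kappa\Gamma_s$. Then

$$\phi_s(p_{s+1})-\phi_s(p_s^*)\le\Big(1-\frac1{16\kappa}\Big)\Gamma_s-\tfrac32\|a_s\|^2+\tfrac18\|e_s\|^2.\tag{7}$$

The function $\phi_{s+1}-\phi_s$ is $\beta_s$-Lipschitz on $\mathcal K$. Hence $\Gamma_{s+1}$ exceeds the left side of (7) by at most

$$\beta_s\|p_{s+1}-p_{s+1}^*\|\le\beta_s\sqrt{2\kappa\Gamma_{s+1}}\le\frac{\Gamma_{s+1}}{32\kappa}+16\kappa^2\beta_s^2.$$

Summing over $s<S$ gives

$$\frac1{32\kappa}\sum_s\Gamma_s+\frac32\sum_s\|a_s\|^2\le\Gamma_0+\frac18\sum_s\|e_s\|^2+16\kappa^2\sum_s\beta_s^2.$$

By Lemma 3, $\mathbb E\sum_s\|e_s\|^2\le4\mathbb E\sum_s(\|a_s\|^2+\beta_s^2)+2S\delta^2$. Absorb the resulting term $\frac12\mathbb E\sum_s\|a_s\|^2$ into the left side. The claim follows from $\Gamma_0\le\delta^2/2$ and $\Gamma_s\ge\|p_s-p_s^*\|^2/(2\kappa)$. ∎

### B.2 Proof of Lemma 5

Every $x_t$ in the epoch lies in $\mathbb B(\bar x,R)$, so Lemma 1 applies.

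**The variable $w$.** Apply Lemma B.1 on $K$ to

$$\phi_{s,i}(w)=g_i(c(x_{sm},w))-w^\top C_i(x_{sm}-\bar x).$$

The gradient is $h_i^w$, whose Jacobian in $x$ is $M_i$. We may therefore take $\beta_s\le22\theta r$. Since $\delta=\theta r$,

$$\operatorname{rms}(w_s-w^*(x_{sm}))\lesssim\kappa^2\theta r,\qquad\operatorname{rms}(w_{s+1}-w_s)\lesssim\kappa\theta r.\tag{8}$$

**The variable $z$.** Let $c_s=c(x_{sm},w_s)$. Apply Lemma B.1 on $\mathbb B(0,\kappa)$ to

$$\phi_{s,i}(z)=\tfrac12z^\top\nabla^2_{yy}g_i(c_s)z-z^\top\nabla_yf_i(c_s).$$

Here we may take $\beta_s\le(1+\kappa)\|c_{s+1}-c_s\|\le2\kappa(3\kappa r+\|w_{s+1}-w_s\|)$. By (8), $\operatorname{rms}(\beta_s)\lesssim\kappa^2r$, so

$$\operatorname{rms}(z_s-\hat z(c_s))\lesssim\kappa^4r.\tag{9}$$

**Between updates.** For $s=\lfloor t/m\rfloor$, we have

$$\|w^*(x_t)-w^*(x_{sm})\|\le22\kappa\theta r,\qquad\|\hat z(c_s)-z^*(x_t)\|\le2\kappa^2\big(\|w_s-w^*(x_{sm})\|+2\kappa r\big).$$

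Each $s$ corresponds to exactly $m$ values of $t$. Combining these bounds with (8) and (9) proves the lemma. ∎

### B.3 Proof of Lemma 6

Put $h_{t,i}=h_i^x(x_t,w_{\lfloor t/m\rfloor},z_{\lfloor t/m\rfloor})$ and $h_{t,i}^*=h_i^x(x_t,w^*(x_t),z^*(x_t))$. By (4) and the Lipschitz bounds on $w^*$ and $z^*$,

$$\|h_{t,i}-h_{t,i}^*\|\le22\mathcal E_t,\qquad\|h_{t,i}^*-h_{t-1,i}^*\|\lesssim\kappa^3\eta.$$

Therefore $\|h_t-\nabla\Phi(x_t)\|\le22\mathcal E_t$ and $\max_i\|h_{t,i}-h_{t-1,i}\|\lesssim\kappa^3\eta+\mathcal E_t+\mathcal E_{t-1}$. Apply Lemmas 3 and 5. ∎

### B.4 Proof of Theorem 1

**Accuracy.** Number the outer steps consecutively across epochs, and put $e_t=v_t^x-\nabla\Phi(x_t)$. The parameters satisfy

$$4\Delta/\epsilon\le\eta T\le5\Delta/\epsilon,\qquad\kappa^3\eta\le\kappa^4\theta r=\alpha\epsilon.$$

Smoothness of $\Phi$ gives $\Phi(x_{t+1})\le\Phi(x_t)-\eta\|v_t^x\|+\eta\|e_t\|+4\kappa^3\eta^2$. Thus, on every run,

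$$\frac1T\sum_t\|v_t^x\|\le\frac\epsilon4+4\alpha\epsilon+\frac1T\sum_t\|e_t\|.$$

The output index $\tau$ satisfies $\|v_\tau^x\|\le\frac2T\sum_t\|v_t^x\|$ and $\mathbb E\|e_\tau\|^2\le2\operatorname{rms}(e_t)^2$. By Minkowski's inequality and Lemma 6,

$$\big(\mathbb E\|\nabla\Phi(\hat x)\|^2\big)^{1/2}\le\frac\epsilon2+8\alpha\epsilon+(2+\sqrt2)\operatorname{rms}(e_t)\le\frac\epsilon2+\mathcal O(\alpha\epsilon).$$

This is at most $\epsilon$ for a small absolute $\alpha$.

**Queries.** There are $T=\mathcal O((\kappa^3+\kappa^4\theta)\Delta\epsilon^{-2})$ outer steps and $T/m=\mathcal O(\kappa^4\theta\Delta\epsilon^{-2})$ inner updates. By Lemmas 2 and 3, apart from the costs paid once per epoch, they use

$$\mathcal O\big((\kappa^3d_1+\kappa^4\theta d)\sqrt n\,\Delta\epsilon^{-2}\big)\tag{10}$$

queries. If $\theta=1$, the single epoch adds $\mathcal O(\kappa nd\,\Xi)$.

If $\theta<1$, there are $\Theta(\kappa^2\Delta/(\epsilon\theta))$ epochs. This number is at least $4/\theta\ge\log(2/\theta)$, so the extra cost of the first Jacobian is absorbed. By Lemmas 2–4 and (5), the per-epoch costs total

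$$\mathcal O\Big(\frac{\kappa^3nd_2\bar d_1\Delta}{\epsilon\theta}+\kappa nd_2\Xi\Big)=\mathcal O\big(\kappa^4\theta d_2\sqrt n\,\Delta\epsilon^{-2}+\kappa nd_2\Xi\big).$$

Adding this to (10) and substituting $\theta$ proves the theorem. ∎

## C Lower Bound

Auxiliary symbols in this appendix are independent of those in Section 3. We first build a function of few variables that forces an algorithm to open a sequence of locks. We then show that opening $N$ locks in dimension $p$ requires order $nNp$ queries. Placing the locks in $x$ gives the first term of Theorem 2, and placing them in $y$ gives the second.

Fix $B=200$, $\Lambda=10B$ and two smooth nonincreasing functions on $[0,\infty)$:

- $\chi$ equals $1$ on $[0,2]$, vanishes on $[3,\infty)$, and satisfies $|\chi'|\le2$.
- $\psi$ takes values in $[0,6]$, is constant on $[0,1]$, has slope $-2$ on $[2,3]$, and vanishes on $[4,\infty)$.

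### C.1 A chain in few variables

Take a complete binary tree of height $J\ge1$. Its leaves have level zero and are numbered from left to right. Leaf $l$ carries smooth functions $W_l(a)$ and $\gamma_l(a)\in[0,1]$ of a common *leaf variable* $a\in\mathbb R^p$.

Each level $j\ge1$ has two vector variables $u_j,u_j'$, shared by all its nodes. It also has a scale $r_j=(3/2)^j$, except that at most two levels may use $r_j=2^j$. Each node of level $j$ has a first key $\xi$ for $u_j$ and a second key $\xi'$ for $u_j'$, both of norm at most $\Lambda r_j$. At level $j$, define

$$\varrho_j(u)=\sqrt{r_j^2+\|u\|^2},\qquad\chi_\xi(u)=\chi(\|u-\xi\|/r_j),\qquad q_\xi(u)=\Lambda r_j+\varrho_j(u)-\varrho_j(u-\xi).$$

Note that $0\le q_\xi\le2\Lambda r_j$. Set $U_0=200B^2$, $A_j=U_{j-1}+2\Lambda r_j$ and $U_j=2A_j+6r_j$.

A node whose children carry $(W_L,\gamma_L)$ and $(W_R,\gamma_R)$ carries

$$\begin{aligned}W={}&(1-\chi_\xi(u_j))\big[W_L+\gamma_Lq_\xi(u_j)\big]+\chi_\xi(u_j)\big[A_j+W_R+\gamma_Rq_{\xi'}(u_j')\big]\\&+r_j\psi(\|u_j-\xi\|/r_j),\\ \gamma={}&\chi_{\xi'}(u_j').\end{aligned}\tag{11}$$

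Informally, finishing the left child creates a slope toward $\xi$, and reaching $\xi$ activates the right child.

Let $V_0(a)$ be either $0$ or $\|a\|^2/2$, and put

$$V_j=V_{j-1}+\varrho_j(u_j)+\varrho_j(u_j'),\qquad F=V_J-W_{\rm root}.$$

Write $\mathbf u$ for the collection of all level variables. Expanding (11) gives

$$W_{\rm root}=W^\circ(\mathbf u)+\sum_l\omega_l(\mathbf u)\big[W_l(a)+\gamma_l(a)q_l(\mathbf u)\big].\tag{12}$$

Here $W^\circ$ does not depend on the leaf functions, and $q_l$ is the level-one function $q$ attached to leaf $l$. The weight $\omega_l$ is the product of the factors $\chi_\xi$ or $1-\chi_\xi$ on the path to $l$. These weights are nonnegative and sum to one.

**Lemma C.1** (Regularity). *Suppose $0\le W_l\le U_0$ and all first and second derivatives of $W_l,\gamma_l$ have norm $\mathcal O(1)$. Then $0\le W\le U_j=\mathcal O(2^j)$ at level $j$. Moreover, $\|\nabla^2F\|=\mathcal O(1)$ and $F(0)-\inf F\le U_J$.*

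*Proof.* The range bound follows by induction. Since $U_j=2U_{j-1}+(4\Lambda+6)r_j$ and $\sum_jr_j2^{-j}\le5$, we have $U_j=\mathcal O(2^j)$. The gap bound holds because $V_J$ is minimized at zero.

At level $j$, the functions $\chi_\xi,\gamma_L,\gamma_R$ have gradients $\mathcal O((2/3)^j)$ and Hessians $\mathcal O((4/9)^j)$. The functions $q$ and the last term of $W$ have values $\mathcal O(2^j)$, gradients $\mathcal O(1)$ and Hessians $\mathcal O((2/3)^j)$.

Let $L_j^{(1)}$ and $L_j^{(2)}$ be the suprema of $\|\nabla W\|$ and $\|\nabla^2W\|$ over level $j$. The two weights in (11) sum to one, so the product rule gives

$$L_j^{(1)}\le L_{j-1}^{(1)}+\mathcal O((4/3)^j),\qquad L_j^{(2)}\le L_{j-1}^{(2)}+\mathcal O\big((2/3)^jL_{j-1}^{(1)}+(8/9)^j\big).$$

Thus $L_j^{(1)}=\mathcal O((4/3)^j)$ and $L_j^{(2)}=\mathcal O(1)$. Finally, $\nabla^2V_J$ is block diagonal with norm at most one. ∎

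Say that a node of level $j\ge0$ has property (P) if, at every point and for every constant $\lambda\ge0$,

$$\|\nabla(V_j-W-\lambda\gamma)\|<1/2\quad\Longrightarrow\quad\gamma=1.\tag{P}$$

**Lemma C.2** (Stationary points). *If every leaf satisfies $0\le W_l\le U_0$ and (P), then every node has (P). In particular, $\|\nabla F\|<1/2$ implies $\gamma_{\rm root}=1$.*

*Proof.* Assume that both children of a level-$j$ node have (P). We first make an observation about the left child; it holds equally for the right child with $u_j',\xi'$.

Let $\varphi(u_j)$ be smooth and a nonincreasing function of $\|u_j-\xi\|$. If

$$V_{j-1}+\varrho_j(u_j)-W_L-\gamma_Lq_\xi(u_j)-\varphi(u_j)$$

has gradient norm below $1/2$, then $\|u_j-\xi\|<r_j$. Indeed, (P) with $\lambda=q_\xi(u_j)$ gives $\gamma_L=1$. The $u_j$-gradient is then that of $\varrho_j(u_j-\xi)-\varphi(u_j)$, whose norm is at least $1/\sqrt2$ when $\|u_j-\xi\|\ge r_j$.

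Now suppose $\|\nabla(V_j-W-\lambda\gamma)\|<1/2$.

- If $\|u_j-\xi\|>3r_j$, then $\chi_\xi=0$ locally. The observation, with $\varphi$ the last term of $W$, gives a contradiction.
- If $2r_j\le\|u_j-\xi\|\le3r_j$, differentiate in $u_j$ along $(u_j-\xi)/\|u_j-\xi\|$. The derivatives of $\varrho_j$ and $q_\xi$ together give a convex combination of directional derivatives of $\varrho_j(u_j)$ and $\varrho_j(u_j-\xi)$, which is at least $-1$. The derivative of $\chi_\xi$ contributes a nonnegative amount, because the second bracket in (11) is at least $A_j$ and the first is at most $A_j$. The $\psi$ term contributes $2$. The total is at least one, a contradiction.
- Hence $\|u_j-\xi\|<2r_j$, and $\chi_\xi=1$ locally. The observation for the right child, with $\varphi=\lambda\chi_{\xi'}$, gives $\|u_j'-\xi'\|<r_j$. Thus $\gamma=1$. ∎

The *index* of a first key is the last leaf below the left child of its node. The index of a second key is the last leaf below the right child. A point *touches* a level-$j$ key if the corresponding variable is within $6r_j$ of it.

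**Lemma C.3** (Hiding). *Suppose a point touches no key of index at least $l$, and $\gamma_l(a)=0$. Then at this point*

$$F=F^\circ-\sum_{l'\le l}\omega_{l'}W_{l'}(a),$$

*where $F^\circ$ and these weights can be computed from the point, the keys of index below $l$, and the values $\gamma_{l'}(a)$ for $l'<l$.*

*Proof.* Every node on the path from the root to $l$ has $\gamma=0$ at this point, since the second keys on this path have index at least $l$.

If the path turns left at a node, its first key also has index at least $l$, and (11) reduces to $W=W_L$. If it turns right, the term containing $\xi'$ vanishes. In that case $\xi$, and all keys and leaves in the left subtree, have index below $l$. Following the path down proves the claim. ∎

### C.2 The cost of opening locks

For $k\le N$ and $i\le n$, draw independent $Z_{k,i},\zeta_k\sim\mathcal N(0,I_p/p)$. Define

$$\bar Z_k=n^{-1/2}\sum_iZ_{k,i},\qquad b_k=B\bar Z_k+\zeta_k/2.\tag{13}$$

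A player faces $N$ closed locks and has two kinds of moves.

- A *measurement* chooses $i$ and returns a chosen linear functional of $(Z_{1,i},\dots,Z_{N,i})$.
- A *guess* is a vector $a\in\mathbb R^p$. If $k$ is the first closed lock and $\|a-b_k\|\le3$, that lock opens and $b_k$ is disclosed.

**Lemma C.4.** *An adaptive randomized player with at most $nNp/2$ measurements and at most $Q'$ guesses opens all locks with probability at most $NQ'2^{-p}$.*

*Proof.* Fix the player's randomness. For a fixed list $\mathcal M$ of measurements, let $P_i$ be the orthogonal projector onto the span of the functionals applied to component $i$. Put $P=\frac1n\sum_iP_i$. Given the answers, $(b_1,\dots,b_N)$ has covariance $\Sigma/p$, where

$$\Sigma=B^2(I-P)+I/4,\qquad0\preceq P\preceq I,\qquad\operatorname{tr}P\le Np/2.$$

For $t\in[0,1]$, weighted AM–GM gives $B^2(1-t)+1/4\ge B^2(4B^2)^{-t}$. Hence $\det\Sigma\ge(B/2)^{Np}$.

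Let $\Sigma_k(\mathcal M)/p$ be the covariance of $b_k$ given the answers and $b_1,\dots,b_{k-1}$. The Schur complement formula gives $\prod_k\det\Sigma_k(\mathcal M)=\det\Sigma$. So some $k$ satisfies

$$\det\Sigma_k(\mathcal M)\ge(B/2)^p.\tag{14}$$

Removing measurements can only increase $\Sigma_k$. Apply this to the final list of a run that opens all locks. In such a run, some lock $k$ is opened while (14) holds for the measurements made so far.

Fix $k$ and consider the modified game in which lock $k$ never opens. It agrees with the original game up to and including the guess that opens $k$. Every move in it is determined by $b_1,\dots,b_{k-1}$ and earlier measurement answers. By successive Gaussian conditioning, the law of $b_k$ given these data at any guess is Gaussian with covariance $\Sigma_k(\mathcal M)/p$, where $\mathcal M$ is the current list.

The unit ball in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. When (14) holds, the conditional probability that the guess is within $3$ of $b_k$ is therefore at most

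$$3^p\Big(\frac{2\pi e}p\Big)^{p/2}\Big(\frac p{2\pi}\Big)^{p/2}\Big(\frac2B\Big)^{p/2}=\Big(\frac{18e}B\Big)^{p/2}\le2^{-p}.$$

Take a union bound over $k$ and the guesses. ∎

### C.3 Two hard instances

Let $\iota=\log(nd\Delta\epsilon^{-2})$ and $m=\lceil C\iota\rceil$, with $C$ a large absolute constant. Each level variable has $m$ coordinates, apart from one extension in Instance II. In these coordinates, the keys of level $j$ are uniform on the sphere of radius $24r_j$. They are independent of each other and of (13).

We use three standard concentration bounds (Ball, 1997; Davidson and Szarek, 2001).

- A cap $\{\langle\cdot,e\rangle\ge1/2\}$ of the unit sphere in $\mathbb R^m$ has measure at most $e^{-m/8}$. Hence a level-$j$ key lies in a fixed ball of radius $12r_j$ with probability at most $e^{-m/8}$.
- A vector with law $\mathcal N(0,I_p/p)$ has norm above $2$ with probability at most $e^{-p/2}$.
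- A matrix with at most $p$ independent such columns has norm above $3$ with probability at most $e^{-p/2}$.

We define unscaled functions $\tilde f_i,\tilde g_i$ and then set

$$f_i(c)=4\epsilon s\,\tilde f_i(c/s),\qquad g_i(c)=s^2\tilde g_i(c/s).\tag{15}$$

An $\epsilon$-stationary point then corresponds to an unscaled hypergradient of norm at most $1/4$. Choose $J$ so that $2^J$ is within a factor two of a small constant times $\Delta/(\epsilon s)$. By Lemma C.1, this ensures $4\epsilon sU_J\le\Delta$.

For both choices of $s$ below, (6) gives $1\le J\lesssim\iota$ and $2Jm\le d_1/2$. The functions ignore unused coordinates.

**Instance I: locks in the outer variable.** Let $p=\lfloor d_1/2\rfloor$, $x=(\mathbf u,a)$, $V_0=\|a\|^2/2$ and $\tilde g_i=\|y\|^2/2$. All scales are $(3/2)^j$. Every leaf is a lock, so $N=2^J$.

Put $\pi(a)=a\,\chi(\|a\|/(11B))$. Then $\|\pi\|\le33B$ and $\|\nabla\pi\|\le7$. For a list $Z=(Z_l)_l$, let $F[Z]$ be the function $F$ with leaves

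$$W_l(a)=U_0/2+B\langle Z_l,\pi(a)\rangle,\qquad\gamma_l(a)=\chi(\|a-b_l\|).$$

With the keys and the $b_l$ held fixed, $F[Z]$ is affine in $Z$ by (12). Define

$$\tilde f_i=F[(\sqrt nZ_{l,i})_l]=F[0]+\sqrt n\big(F[(Z_{l,i})_l]-F[0]\big).$$

The average is $\tilde f=F[(\bar Z_l)_l]$.

Let $\mathcal G$ be the event that all $\|\zeta_l\|\le2$ and all $\|Z_{l,i}\|,\|\bar Z_l\|\le3$. On $\mathcal G$, Lemma C.1 applies to $F[0]$, to each $F[(Z_{l,i})_l]$ and to $\tilde f$. Hence $\|\nabla^2\tilde f_i\|\lesssim\sqrt n$. Taking $s=C_1\epsilon\sqrt n$ with a large absolute $C_1$ makes (15) satisfy Assumption 1.

On $\mathcal G$, the leaves of $\tilde f$ also have (P). If $\|a\|\ge22B$, then $\nabla\gamma_l=0$ and $\|a-\nabla W_l\|\ge22B-21B>1/2$. Otherwise the gradient in (P) is $a-B\bar Z_l-\lambda\nabla\gamma_l$. Its component along $a-b_l$ is at least $\|a-b_l\|-1$. A gradient norm below $1/2$ therefore forces $\gamma_l=1$.

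For this instance,

$$nNp\gtrsim d_1\sqrt n\,\Delta\epsilon^{-2}.\tag{16}$$

**Instance II: locks in the inner variable.** We may assume $d_2\ge d_1$, since otherwise the first term of Theorem 2 dominates the second. Let $p=d_2$, $x=\mathbf u$, $a=y$, $V_0=0$ and $s=C_1\epsilon$.

Let $h$ be the largest power of two not exceeding $\max\{1,\min\{d_1/2,\,1/(\sqrt n\epsilon)\}\}$. For a large absolute $C_2$, let $\ell=2^{j_1}$ be the smallest power of two with

$$\ell\ge C_2\max\big\{\sqrt n,\ (\sqrt n/(h\epsilon))^{1/2}\big\}.$$

Put $R=2h\ell=2^{j_2}$. Then

$$\ell\lesssim\max\{\sqrt n,\ n^{1/4}(d_1\epsilon)^{-1/2}\},\qquad R\lesssim\max\{\sqrt n,\ 1/\epsilon\}.\tag{17}$$

For small $c_0$, (6) therefore gives $1\le j_1<j_2\le J$. Use the two exceptional scales $r_{j_1}=\ell$ and $r_{j_2}=R$. Append $h$ further coordinates, called $w$, to $u_{j_1}$.

Let $\nu$ be a node of level $j_2$, with first key $\xi_\nu$. Its right subtree contains $h$ nodes of level $j_1$. For the $t$-th of these, set the $w$-part of its first key to $9B\ell e_t$, and declare its last leaf to be the lock $(\nu,t)$. The other first keys of level $j_1$ have $w$-part zero. All keys still have norm at most $\Lambda r_j$. There are $N=2^J/(2\ell)$ locks, ordered from left to right.

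Set $W_l=0$ for every leaf. At lock $k$, set $\gamma_l(y)=\chi(\|y-b_k\|)$; at all other leaves, set $\gamma_l=1$. Let $\mathsf Z_{\nu,i}$ and $\bar{\mathsf Z}_\nu$ be the $p\times h$ matrices with columns $Z_{(\nu,t),i}$ and $\bar Z_{(\nu,t)}$. Define $\tilde f_i=F$ and

$$\tilde g_i=\frac38\|y\|^2-\frac{\sqrt n}{12\ell}\sum_\nu\chi\Big(\frac{\|u_{j_2}-\xi_\nu\|}{2R}\Big)\chi\Big(\frac{\|(w,y)\|}{8BR}\Big)\,y^\top\mathsf Z_{\nu,i}w.\tag{18}$$

Here $\mathcal G$ is the event that all $\|\zeta_k\|\le2$, all these matrices have norm at most $3$, and the $\xi_\nu$ are pairwise more than $12R$ apart. We work on $\mathcal G$.

*Regularity.* The summands in (18) have disjoint supports. Each is $R^2$ times a function of $(u_{j_2}-\xi_\nu,w,y)/R$ whose first three derivatives are $\mathcal O(1)$. The perturbation of $\frac38\|y\|^2$ thus has Hessian $\mathcal O(\sqrt n/\ell)=\mathcal O(1/C_2)$ and third derivative $\mathcal O(\sqrt n/(\ell R))=\mathcal O(\epsilon/C_2^2)$.

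For large $C_2$, these are at most $1/4$ and $s$. So each $g_i$ is $1$-smooth, is $1/2$-strongly convex in $y$, and has a $1$-Lipschitz Hessian. Also $y^*(0)=0$.

Lemma C.1 shows that $f$ is $1$-smooth for large $C_1$. By (12), $\|\nabla_yF\|=\mathcal O(1)$, so $\|\nabla_yf\|\le1$ for small $c_0$.

*The hyperobjective.* Suppose that the leaf of lock $k=(\nu,t)$ has positive weight in (12). Its path turns right at levels $j_2$ and $j_1$, so

$$\|u_{j_2}-\xi_\nu\|<3R,\qquad\|w-9B\ell e_t\|<3\ell.$$

At $y=\bar{\mathsf Z}_\nu w/(9\ell)$, we have $\|(w,y)\|\le(9B+3)\ell+3B+1\le8BR$. Both cutoffs of summand $\nu$ are therefore locally one, and $\nabla_y\tilde g=0$. By strong convexity, this $y$ is the inner solution. It satisfies

$$\|y-b_k\|\le\frac{\|\bar{\mathsf Z}_\nu\|\,\|w-9B\ell e_t\|}{9\ell}+\frac{\|\zeta_k\|}2\le2.$$

Thus every leaf of positive weight has $\gamma_l=1$ at the inner solution. By (12), the unscaled hyperobjective is exactly the function $F$ built with $W_l=0$ and $\gamma_l=1$ at all leaves. These leaves trivially have (P). Lemmas C.1 and C.2 therefore apply to the hyperobjective, and its scaled gap is at most $\Delta$.

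By (17),

$$nNp\gtrsim\frac{nd_2\Delta}{\epsilon^2\ell}\gtrsim d_2\Delta\min\{\sqrt n\,\epsilon^{-2},\ \sqrt{d_1}\,n^{3/4}\epsilon^{-3/2}\}.\tag{19}$$

### C.4 Proof of Theorem 2

Consider either instance, in unscaled coordinates. The concentration bounds give

$$\Pr(\mathcal G^c)\le(n+2)Ne^{-p/2}+4^Je^{-m/8}.\tag{20}$$

On $\mathcal G$, the scaled instance satisfies Assumption 1. By Lemma C.2, every successful output touches the second key of the root.

Suppose $Q\le nNp/2$, and stop the algorithm after $Q$ queries on any input. We construct a player for Lemma C.4. The player draws the keys and the algorithm's random seed. Call a key *hidden* if its index is at least the leaf number of the first closed lock.

For each query, the player repeatedly guesses the query's leaf variable $a$ until a guess fails. If all locks open, the player stops. Otherwise $\gamma_l(a)=0$ at the leaf $l$ of the first closed lock, and the player answers as follows.

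- For $\tilde f_i$, it uses the formula of Lemma C.3. All $b_k$ in that formula have been disclosed. This takes one measurement in Instance I and none in Instance II.
- For $\tilde g_i$ in Instance II, it uses (18) without the summands whose key is hidden. This takes one measurement. In Instance I, $\tilde g_i$ is known.

The answer is exact whenever the query touches no hidden key. The player uses at most $Q$ measurements and $Q+N$ guesses.

The player never uses a key while it is hidden. Conditional on all other randomness, the points submitted during that time, including a possible output, are thus at most $Q+1$ points independent of that key. The probability that some key is touched while hidden is at most $(Q+1)2^{J+1}e^{-m/8}$.

Suppose no key is touched while hidden and some lock stays closed. Then the simulated run is the true run. The second key of the root has index $2^J$ and is still hidden, so the output does not touch it. Lemma C.4 now gives

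$$\Pr(\mathcal G\text{ and success})\le(Q+1)2^{J+1}e^{-m/8}+N(Q+N)2^{-p}.\tag{21}$$

All prefactors in (20) and (21) are $e^{\mathcal O(\iota)}$, and $p\ge d_1/3$. Choose $C$, and then $C_0$, large enough that both right sides are at most $0.1$. The algorithm's guarantee gives $\Pr(\mathcal G\text{ and success})\ge0.45$, a contradiction.

Hence $Q>nNp/2$ for each instance. Equations (16) and (19) prove the theorem. ∎

### C.5 Proof of Corollary 2

Use the same instances with $n=\lceil\epsilon^{-2}\rceil$, and let a sample be a uniform index $i$. Finite-sum queries simulate this oracle, including reuse of samples. The proof of Theorem 2 gives $Q\gtrsim(d_1+d_2)\Delta\epsilon^{-3}$. It remains to bound the variances on $\mathcal G$.

Component Hessians differ from their means by at most $2$.

In Instance I, $\tilde f_i-\tilde f$ has values $\mathcal O(\sqrt n)$ by (12), and its Hessian is $\mathcal O(\sqrt n)$. Taylor's formula along unit segments bounds its gradient by $\mathcal O(\sqrt n)$. After scaling, $\|\nabla f_i-\nabla f\|\lesssim\epsilon\sqrt n\lesssim1$.

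In Instance II, $h=1$, so the perturbation in (18) has gradient $\mathcal O(\sqrt nR/\ell)=\mathcal O(\sqrt n)$. After scaling, $\|\nabla g_i-\nabla g\|\lesssim s\sqrt n\lesssim1$.

In each instance the other level does not depend on $i$. ∎
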